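\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{Dynamic Panels with Interactive Fixed Effects and Serially Correlated Measurement Error: Identification from Unknown Cross-Sectional Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serially correlated measurement error invalidates lagged outcomes as instruments in a dynamic panel with interactive fixed effects. We show that weak cross-sectional correlation of the true shocks can replace them, even when it is not known which individuals are correlated. The shocks are sub-Gaussian, and the number of factors has a known bound. The measurement errors are independent across individuals and of the shocks, with sub-Gaussian increments that are stationary or weakly dependent. Our estimator of the dynamic coefficient has error of order $1/(\rho\min(N,T))$, where $\rho$ is the sum of squared shock covariances between distinct individuals, divided by $N$. This holds for factors of any strength and includes the unit root. For $T=O(N)$ and $\rho$ below a fixed constant, the rate is minimax optimal, and uniformly consistent estimation is possible if and only if $\rho T\rightarrow\infty$.

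JEL Classification: C23, C26
\end{abstract}

\section{Introduction}

We consider estimation of the coefficient $\alpha_0$ in
\begin{eqnarray}
Y_{it}^{\ast}&=&\alpha_0Y_{it-1}^{\ast}+\lambda_i'f_t+\epsilon_{it},\qquad i=1,\dots,N,\quad t=0,\dots,T,\label{model}\\
Y_{it}&=&Y_{it}^{\ast}+\eta_{it}.\label{me}
\end{eqnarray}
The data are $Y_{it}$ for $t=-1,\dots,T$. The interactive fixed effects $\lambda_i'f_t$, the shocks $\epsilon_{it}$ and the measurement errors $\eta_{it}$ are unobserved.

Lee, Moon and Weidner (2012) (hereafter LMW) estimate this model by a least-squares minimum distance (LS-MD) method, with $Y_{it-2},Y_{it-3},\dots$ as instrumental variables (IVs). They obtain the rate $\sqrt{NT}$ when $N$ and $T$ are of the same order, the factor is strong, $\alpha_0\neq0$, a relevance condition holds, and $\eta_{it}$ is iid. Their IVs rely on the last condition. If $\eta_{it}$ is instead an AR(1) process with coefficient $\varphi$ and variance $\sigma_\eta^2$, then
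\begin{equation*}
\E\left[(\epsilon_{it}+\eta_{it}-\alpha_0\eta_{it-1})Y_{it-1-s}\right]=\varphi^{s}(\varphi-\alpha_0)\sigma_\eta^2,\qquad s\geq1,
\end{equation*}
so in general no lag is valid. This case matters in practice, since reporting errors in earnings are serially correlated (Bound and Krueger, 1991).

Two obstacles arise when the serial correlation of $\eta_{it}$ has unknown form. An individual's own autocovariances cannot separate persistence in $Y_{it}^{\ast}$ from persistence in $\eta_{it}$. The common component does not help either, because the path of $f_t$ is unrestricted. There is, however, a third source of variation. True shocks are often shared locally, for example by people with the same employer, while reporting errors are individual. This weak cross-sectional correlation is usually treated as a nuisance (Bai, 2009). It is hard to exploit because the researcher rarely knows who shares shocks with whom, and there are of order $N^2$ unknown covariances.

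Our main contribution is to show that this correlation identifies $\alpha_0$ without any knowledge of its pattern, and to determine how much of it is needed. The answer depends on the single number
\begin{equation}
\rho=\frac1N\sum_{i\neq j}\sigma_{ij}^2,\qquad\sigma_{ij}=\E(\epsilon_{it}\epsilon_{jt}).\label{rho}
\end{equation}
We assume sub-Gaussian tails, a fixed upper bound on the number of factors, and measurement errors that are independent across $i$ and of the shocks. There are three results.
\begin{enumerate}
\item If the increments of $\eta_{it}$ are stationary or weakly dependent, a closed-form estimator has error $O(1/(\rho\min(N,T)))$. When $N$ and $T$ are of the same order and $\rho$ is bounded away from zero, this is the rate $\sqrt{NT}$ that LMW obtain with iid errors. The factors may have any strength, and both $\alpha_0=0$ and $\alpha_0=1$ are allowed.
\item For $T=O(N)$ and $\rho$ below a fixed constant, no estimator has a better worst-case rate. The relevance condition $\rho T\rightarrow\infty$ is then necessary and sufficient for uniform consistency.
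\item Some restriction on the time pattern of the errors is indispensable. Without stationarity or weak dependence, the minimax rate over the same range of $\rho$ is $\min\{1,N/(\rho T)\}$ for $T\leq N^2$. Uniform consistency is then impossible when $T=O(N)$.
\end{enumerate}
The first result extends to regressions with several mismeasured or endogenous regressors (Section \ref{s.disc}).

Earlier panel methods for measurement error restrict its covariances over time so that an individual's own history provides IVs (Griliches and Hausman, 1986; Bi{\o}rn, 2009). Komunjer and Ng (2014) give order and rank conditions for time series models with serially correlated errors. A recent preprint (arXiv:2612.21272) treats measurement error and interactive effects in short panels by modelling the covariance structure. The work closest to our identification argument is Sarafidis (2009), who uses spatially correlated neighbors as IVs in dynamic panels, and Schennach and Starck (2025), who use neighbors as repeated measurements; see also Kelejian and Prucha (1998). These methods need observed neighbors or locations. Bai and Ng (2010) use factors as IVs, which is not possible when the factors enter the equation. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow factors of any strength, but require strictly exogenous regressors. We are not aware of earlier estimators or lower bounds for the problem studied here.

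\section{Split-Sample IV Estimation}\label{s.est}

For $t=1,\dots,T$ define
\begin{equation*}
W_{it}^0=2\Delta Y_{it}+\Delta Y_{it-1},\qquad W_{it}^1=\Delta Y_{it-1}.
\end{equation*}
This transformation is due to Han and Phillips (2010), and it keeps the IVs strong at $\alpha_0=1$. Suppose for a moment that there are no factors and that $\Delta Y_{it}^{\ast}$ is stationary. For $i\neq j$ the measurement errors drop out of the covariances, and
\begin{equation}
\E(W_{it}^1W_{jt}^1)=\frac{2\sigma_{ij}}{1+\alpha_0},\qquad\E(W_{it}^0W_{jt}^1)=\alpha_0\frac{2\sigma_{ij}}{1+\alpha_0}.\label{moment}
\end{equation}
Thus every other individual supplies a valid IV for individual $i$, although almost all of these IVs are nearly irrelevant.

Let $R$ be an upper bound on the number of factors and let $n=\lfloor T/4\rfloor$. The estimator has three steps.

Step 1: Assign each individual to one of two groups, $\cI$ and $\cJ$, by fair coin tosses that are independent of each other and of the data. For $\cG\in\{\cI,\cJ\}$ form the $n\times n$ matrices
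\begin{equation}
M_{\cG}^{ab}=\Big[\sum_{i\in\cG}\big(W_{it}^aW_{i,2n+s}^b-W_{i,n+t}^aW_{i,3n+s}^b\big)\Big]_{t,s=1,\dots,n}.\label{M}
\end{equation}

Step 2: Obtain $\tilde M_{\cG}^{ab}$ from $M_{\cG}^{ab}$ by setting its $4(R+1)$ largest singular values to zero.

Step 3: With $\langle A,B\rangle=\tr(A'B)$, compute
\begin{equation*}
Q_a=\langle\tilde M_{\cI}^{a1},\tilde M_{\cJ}^{11}\rangle\quad(a=0,1),\qquad\hat\alpha\in\arg\min_{|\alpha|\leq1}|Q_0-\alpha Q_1|.
\end{equation*}
When $Q_1\neq0$, $\hat\alpha$ is $Q_0/Q_1$ truncated to $[-1,1]$.

Step 3 is an IV regression in which the observations are pairs of dates. The entries of $\tilde M_{\cI}^{01}$ are regressed on those of $\tilde M_{\cI}^{11}$, and the other group provides the instrument. Each entry of (\ref{M}) is a difference of two sample autocovariances at the same lag, so apart from the factors it is essentially pure sampling error. The sampling errors of the two groups are correlated only through the true shocks. Their covariance adds up the moments in (\ref{moment}) over $i\in\cI$ and $j\in\cJ$, with weights proportional to $\sigma_{ij}$. Each pair of individuals is therefore weighted by its own relevance, without having to be located. The factors change (\ref{M}) by a matrix of low rank, and Step 2 limits the effect of that change whatever its size.\footnote{Sample splitting for IV estimation goes back to Angrist and Krueger (1995), and sums of squared cross-sectional correlations to the test of Breusch and Pagan (1980). Our analysis of Step 2 uses the duality of the spectral and nuclear norms, as do Armstrong, Weidner and Zeleneev (2022).}

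\section{Convergence Rate Results}

We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector and the spectral norm of a matrix. A random vector $v$ is called $K$-sub-Gaussian if $\E\exp(a'v)\leq\exp(K^2\Vert a\Vert^2/2)$ for all $a$. This implies $\E v=0$. Throughout, $K\geq6$ is a constant, $N\geq2$ and $T\geq4$.

\begin{assumption}\label{a.main}
(i) $(\epsilon_{1t},\dots,\epsilon_{Nt})'=B\xi_t$, where $B$ is a nonrandom matrix with $\Vert B\Vert\leq K$, and all entries of $\xi_0,\dots,\xi_T$ are independent and $K$-sub-Gaussian with variance one. (ii) The vectors $(\Delta\eta_{i0},\dots,\Delta\eta_{iT})'$ are $K$-sub-Gaussian, independent across $i$, and independent of $\{\xi_t\}$. (iii) The dimension of $f_t$ is at most $R$. (iv) $-1+1/K\leq\alpha_0\leq1$.
\end{assumption}

Part (i) says that the cross-sectional correlation of the shocks is weak. Their covariance matrix $\Sigma=BB'=[\sigma_{ij}]$ is unknown and need not be sparse. Part (ii) lets each individual have a different error process. It covers increments that are linear in independent sub-Gaussian innovations with a bounded transfer function, so $\eta_{it}$ may be an ARMA process, a long memory process or a random walk. The factors, the loadings and the initial values $Y_{i,-1}^{\ast}$ are otherwise unrestricted, and may depend on $\epsilon$ and $\eta$.

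\begin{assumption}\label{a.shift}
For all $i$ and all $t\geq0$ and $s$ with $t+n\leq s\leq T-n$,
\begin{equation*}
\left|\E(\Delta\eta_{it}\Delta\eta_{is})-\E(\Delta\eta_{i,t+n}\Delta\eta_{i,s+n})\right|\leq K/\sqrt{NT}.
\end{equation*}
\end{assumption}

Assumption \ref{a.shift} holds if each $\Delta\eta_{it}$ is covariance stationary, with no further condition on the decay of its autocovariances. It also holds for nonstationary errors whose increments have covariances of at most $K/(2\sqrt{NT})$ in absolute value at lags $n$ and above. This is what we mean by weak dependence.

\begin{theorem}\label{t.upper}
Under Assumptions \ref{a.main} and \ref{a.shift}, if $\rho>0$ then
\begin{equation*}
\E|\hat\alpha-\alpha_0|\leq\frac{C(R+1)}{\rho\min(N,T)},
\end{equation*}
where $C$ depends only on $K$.
\end{theorem}

Notice that $\rho$ is bounded away from zero if a fixed fraction of the individuals each have at least one partner $j$ with $|\sigma_{ij}|$ bounded away from zero. If, in addition, $R$ is fixed and $N/T\rightarrow\kappa^2\in(0,\infty)$, then $\sqrt{NT}(\hat\alpha-\alpha_0)=O_p(1)$. The same conclusion holds if all off-diagonal $\sigma_{ij}$ are of exact order $N^{-1/2}$, in which case none of them can be estimated with vanishing relative error.

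To state the lower bounds we need some further notation. Let $\mathcal{P}(\rho_{\ast})$ be the set of data generating processes (\ref{model})--(\ref{me}) that satisfy Assumptions \ref{a.main} and \ref{a.shift} and have $\rho\geq\rho_{\ast}$. Define
\begin{equation*}
\mathcal{R}(\rho_{\ast})=\inf_{\tilde\alpha}\sup_{\mathcal{P}(\rho_{\ast})}\E|\tilde\alpha-\alpha_0|,
\end{equation*}
where the infimum is over all estimators, including randomized ones. Define $\mathcal{R}^{+}(\rho_{\ast})$ in the same way, but without imposing Assumption \ref{a.shift}. In the next two theorems $c>0$ is an absolute constant and $C$ depends only on $K$.

\begin{theorem}\label{t.lower}
Let $N\geq20$ and $0<\rho_{\ast}\leq1/100$. Then
\begin{equation*}
c\min\left\{1,\frac1{\rho_{\ast}T}\right\}\leq\mathcal{R}(\rho_{\ast})\leq C(R+1)\min\left\{1,\frac1{\rho_{\ast}\min(N,T)}\right\}.
\end{equation*}
In particular, along sequences with $T=O(N)$ and fixed $K$ and $R$, $\hat\alpha$ attains the minimax rate, and $\mathcal{R}(\rho_{\ast})\rightarrow0$ if and only if $\rho_{\ast}T\rightarrow\infty$.
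\end{theorem}

The lower bound is proved in a Gaussian model with no factors and with the same stationary error process for all individuals. The unknown factors and the heterogeneity of the errors therefore cost nothing in rate. The bound also shows that, in the worst case, a large $N$ cannot compensate for a short panel.

\begin{theorem}\label{t.free}
Let $N\geq20$, $T\leq N^2$ and $0<\rho_{\ast}\leq1/100$. Then
\begin{equation*}
c\min\left\{1,\frac N{\rho_{\ast}T}\right\}\leq\mathcal{R}^{+}(\rho_{\ast})\leq C(R+1)\min\left\{1,\frac N{\rho_{\ast}T}\right\},
\end{equation*}
and the upper bound is attained by the same estimator $\hat\alpha$.
\end{theorem}

Thus Assumption \ref{a.shift} cannot simply be dropped. The reason is that an irregular pattern of serial correlation, common to all individuals, can imitate cross-sectional correlation. Efron (2009) describes a related confounding of row and column correlations in microarray data.

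\section{Discussions}\label{s.disc}

\noindent\textbf{Comparison with LS-MD: }The two methods rest on different exclusion restrictions, and neither set of assumptions contains the other. LMW allow $\rho=0$ and need only somewhat more than eight moments, but their errors must be serially uncorrelated. Once that restriction is removed, $\alpha_0$ is in general not identified at $\rho=0$. Section \ref{s.lower} gives Gaussian models with $\Sigma=I_N$ and stationary errors in which every $\alpha_0\in[0,1/2]$ produces the same distribution of the data.\bigskip

\noindent\textbf{Inference: }Under Assumptions \ref{a.main} and \ref{a.shift}, inequality (\ref{key}) below bounds the root mean square of $Q_0-\alpha_0Q_1$ by $C(R+1)T(N+T)$ for every $\rho\geq0$. Hence the set of $\alpha$ with $|Q_0-\alpha Q_1|\leq zC(R+1)T(N+T)$ covers $\alpha_0$ with probability at least $1-z^{-2}$, however weak the IVs or the factors. This set is conservative and requires a value for $K$. We do not derive a limiting distribution for $\hat\alpha$, and we have not examined its performance in simulations.\bigskip

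\noindent\textbf{Extensions: }The method applies beyond model (\ref{model})--(\ref{me}).

\begin{enumerate}
\item\textbf{Non-classical measurement error}: Suppose that $Y_{it}=\gamma_{0i}+\gamma_{1i}Y_{it}^{\ast}+\eta_{it}$, with unknown intercepts and unknown, bounded, nonrandom slopes. Differencing removes $\gamma_{0i}$, and $\gamma_{1i}Y_{it}^{\ast}$ satisfies (\ref{model}) with the same $\alpha_0$. Theorem \ref{t.upper} therefore applies with $\sigma_{ij}$ replaced by $\gamma_{1i}\gamma_{1j}\sigma_{ij}$.

\item\textbf{Mismeasured or endogenous regressors}: Let $W^0$ now be any $N\times T$ outcome matrix and let $W^1,\dots,W^p$ be regressor matrices, with
\begin{equation*}
W^a=\Gamma^a+X^a+V^a,\qquad a=0,\dots,p.
\end{equation*}
Here $\Gamma^a$ is a factor component, $X^a$ is weakly correlated across individuals, and $V^a$ is individual specific. The term $V^a$ contains the measurement error. The $V^a$ may be correlated with each other within an individual, which allows for endogeneity. We write $Z^a=X^a+V^a$, and state the result next.
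\end{enumerate}

\begin{assumption}\label{a.gen}
(i) $\operatorname{rank}\Gamma^a\leq r$ for all $a$. (ii) $\operatorname{vec}(X^0,\dots,X^p)=L\xi$, where $L$ is a nonrandom matrix with $\Vert L\Vert\leq K$ and $\xi$ has independent $K$-sub-Gaussian entries with variance one. The rows of $(V^0,\dots,V^p)$ are $K$-sub-Gaussian and independent of each other and of $\xi$. (iii) $\omega_{ij}^{ab}=\E(X_{it}^aX_{jt}^b)$ does not depend on $t$, and $\sum_{i,j}[\E(X_{it}^aX_{js}^b)]^2\leq KN/T$ when $|t-s|=n$. (iv) $\omega_{ij}^{0b}=\sum_{a=1}^p\beta_a\omega_{ij}^{ab}$ for $i\neq j$ and $b\geq1$, where $\beta$ lies in a known compact set $\mathcal{B}\subset\{v:\Vert v\Vert\leq K\}$. (v) $|\E(Z_{it}^aZ_{is}^b)-\E(Z_{i,t+n}^aZ_{i,s+n}^b)|\leq K/\sqrt{NT}$ when $t+n<s\leq T-n$.
\end{assumption}

Part (iv) is the exclusion restriction: apart from the factors, the residual of one individual is uncorrelated with the regressors of the others. Let $\Omega_{ij}=[\omega_{ij}^{ab}]_{a,b=1}^p$, and let $\varrho$ be the smallest eigenvalue of $N^{-1}\sum_{i\neq j}\Omega_{ij}\Omega_{ij}'$. Form the matrices (\ref{M}), set their $4r$ largest singular values to zero, and define
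\begin{equation*}
Q^{ab}=\sum_{k=1}^p\langle\tilde M_{\cI}^{ab},\tilde M_{\cJ}^{kk}\rangle,\qquad\hat\beta\in\arg\min_{v\in\mathcal{B}}\sum_{b=1}^p\Big(Q^{0b}-\sum_{a=1}^pv_aQ^{ab}\Big)^2.
\end{equation*}

\begin{theorem}\label{t.gen}
Suppose that $\varrho>0$. Under Assumption \ref{a.gen},
\begin{equation*}
\E\Vert\hat\beta-\beta\Vert\leq\frac{C(r+1)}{\varrho\min(N,T)}.
\end{equation*}
Under parts (i)--(iv) alone, $\E\Vert\hat\beta-\beta\Vert\leq C(r+1)(N/T+1/N)/\varrho$. The constant $C$ depends only on $K$ and $p$.
\end{theorem}

\section{Appendix}

Notation: $\Vert\cdot\Vert_F$ is the Frobenius norm of a matrix or array, $\Vert\cdot\Vert_{\ast}$ is the nuclear norm, and $\Vert x\Vert_{L^2}=(\E x^2)^{1/2}$. We put $\tau=\sqrt{T(N+T)}$. The constant $C$ may change from line to line. It depends only on $K$ and $p$ in Sections \ref{s.lemmas}--\ref{s.dyn}, and is absolute in Section \ref{s.lower}.

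\subsection{Preliminary Lemmas}\label{s.lemmas}

The first lemma is deterministic. This is why only the rank of the factor component matters.

\begin{lemma}\label{l.trim}
For $l=1,2$, suppose that $M_l-A_l$ has rank at most $k$, and let $\tilde M_l$ be $M_l$ with its $k$ largest singular values set to zero. Then
\begin{equation*}
|\langle\tilde M_1,\tilde M_2\rangle-\langle A_1,A_2\rangle|\leq8k\Vert A_1\Vert\Vert A_2\Vert.
\end{equation*}
\end{lemma}

\begin{proof}
Weyl's inequality gives $\Vert\tilde M_l\Vert\leq\Vert A_l\Vert$. The matrix $\tilde M_l-A_l$ has rank at most $2k$, so $\Vert\tilde M_l-A_l\Vert_{\ast}\leq4k\Vert A_l\Vert$. The difference in the lemma equals $\langle\tilde M_1-A_1,\tilde M_2\rangle+\langle A_1,\tilde M_2-A_2\rangle$. Now apply $|\langle A,B\rangle|\leq\Vert A\Vert_{\ast}\Vert B\Vert$ to each term.
\end{proof}

The next lemma is the second moment case of an inequality of Adamczak and Wolff (2015). We include a direct proof.

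\begin{lemma}\label{l.poly}
If $\xi$ has independent $K$-sub-Gaussian entries and $F$ is a polynomial of degree at most four, then $\operatorname{Var}F(\xi)\leq C\sum_{d=1}^4\Vert\E\nabla^dF(\xi)\Vert_F^2$.
\end{lemma}

\begin{proof}
Define the Appell polynomials of $\xi_k$ by $P_{k,0}=1$ and, for $d\geq1$, by $\frac{d}{dx}P_{k,d}=d\cdot P_{k,d-1}$ and $\E P_{k,d}(\xi_k)=0$. For a multi-index $\nu$ let $P_\nu=\prod_kP_{k,\nu_k}(\xi_k)$. These products form a basis of the polynomials, and $\E\partial^{\tilde\nu}P_\nu=\nu!\,1\{\tilde\nu=\nu\}$. Hence
\begin{equation*}
F-\E F=\sum_{1\leq|\nu|\leq4}\frac{\E\partial^\nu F}{\nu!}P_\nu.
\end{equation*}
By independence, $\E P_\nu P_{\tilde\nu}=0$ unless $\nu$ and $\tilde\nu$ have the same support. At most six multi-indices in the sum share a support, and $\E P_\nu^2\leq C$. The bound follows.
\end{proof}

Let $X=(X^0,\dots,X^p)$, and define $V$ and $Z=X+V$ likewise. Fix four lists, each consisting of $n$ distinct column indices. For $l=1,\dots,4$, let $Z_{i(l)}\in\mathbb{R}^n$ be row $i$ of $Z$ restricted to list $l$, and similarly for $X$ and $V$. For fixed disjoint sets $\cI$ and $\cJ$ put
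\begin{equation*}
S=\sum_{i\in\cI}\big(Z_{i(1)}Z_{i(2)}'-\E Z_{i(1)}Z_{i(2)}'\big),\qquad S^{\dagger}=\sum_{j\in\cJ}\big(Z_{j(3)}Z_{j(4)}'-\E Z_{j(3)}Z_{j(4)}'\big),
\end{equation*}
and let $\Phi_{ij}^{kl}=\E X_{i(k)}X_{j(l)}'$.

\begin{lemma}\label{l.quartic}
Under Assumption \ref{a.gen}(ii):
\begin{enumerate}
\item[(a)] $\Vert u'Sv\Vert_{L^2}\leq C\sqrt N\Vert u\Vert\Vert v\Vert$ for nonrandom $u$ and $v$;
\item[(b)] $\E\Vert S\Vert^4\leq C\tau^4$;
\item[(c)] $\big\Vert\langle S,S^{\dagger}\rangle-\sum_{i\in\cI,j\in\cJ}\tr\Phi_{ij}^{13}\tr\Phi_{ij}^{24}\big\Vert_{L^2}\leq C\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). It states that if $w$ has independent $K$-sub-Gaussian entries and $A$ is nonrandom, then $|w'Aw-\E w'Aw|\leq C(\Vert A\Vert_F\sqrt z+\Vert A\Vert z)$ with probability at least $1-2e^{-z}$, for every $z>0$.

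\emph{Step 1: parts (a) and (b).} Let $u$ and $v$ be unit vectors. Let $x_1,x_2,w_1,w_2$ be the vectors with entries $u'X_{i(1)}$, $v'X_{i(2)}$, $u'V_{i(1)}$, $v'V_{i(2)}$, for $i\in\cI$. Then
\begin{equation*}
u'Sv=(x_1'x_2-\E x_1'x_2)+x_1'w_2+w_1'x_2+(w_1'w_2-\E w_1'w_2).
\end{equation*}
Each $x_l$ is the image of $\xi$ under a matrix with at most $N$ rows and norm at most $K$. The first three terms are therefore centered quadratic forms in $\xi$, $(\xi,w_2)$ and $(\xi,w_1)$, respectively. Each of these vectors has independent entries, and the matrices of the forms have spectral norm at most $C$ and Frobenius norm at most $C\sqrt N$. The last term is a sum of at most $N$ independent centered sub-exponential variables. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) it obeys the same tail bound. Thus
\begin{equation*}
P\big(|u'Sv|>C(\sqrt{Nz}+z)\big)\leq8e^{-z},
\end{equation*}
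which gives (a). The unit sphere of $\mathbb{R}^n$ has a $1/4$-net with at most $9^n$ points, and $\Vert S\Vert$ is at most twice the maximum of $|u'Sv|$ over pairs of points of the net. A union bound, with $z$ replaced by $z+5n$, gives $P(\Vert S\Vert>C(\tau+\sqrt{Nz}+z))\leq8e^{-z}$. This proves (b).

\emph{Step 2: the terms that involve $V$.} Let $S_X$ and $S_X^{\dagger}$ be $S$ and $S^{\dagger}$ computed with $V=0$. Parts (a) and (b) apply to all four matrices. We have $S=S_X+\sum_{i\in\cI}\zeta_i$, where
\begin{equation*}
\zeta_i=X_{i(1)}V_{i(2)}'+V_{i(1)}X_{i(2)}'+\big(V_{i(1)}V_{i(2)}'-\E V_{i(1)}V_{i(2)}'\big).
\end{equation*}
With $\zeta_j^{\dagger}$ defined analogously,
\begin{equation}
\langle S,S^{\dagger}\rangle=\langle S_X,S_X^{\dagger}\rangle+\sum_{i\in\cI}\langle\zeta_i,S^{\dagger}\rangle+\sum_{j\in\cJ}\langle S_X,\zeta_j^{\dagger}\rangle.\label{decomp}
\end{equation}
Given $\xi$ and the rows of $V$ in $\cJ$, the terms of the first sum are independent with mean zero. By (b),
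\begin{equation*}
\E(X_{i(1)}'S^{\dagger}V_{i(2)})^2\leq K^2\E\big(\Vert X_{i(1)}\Vert^2\Vert S^{\dagger}\Vert^2\big)\leq CT\tau^2,
\end{equation*}
and the same bound holds for the second part of $\zeta_i$. For the third part, dropping the centering can only increase the second moment. Row $i$ of $V$ is independent of $S^{\dagger}$, so conditioning on that row and using (a) gives
\begin{equation*}
\E(V_{i(1)}'S^{\dagger}V_{i(2)})^2\leq CN\,\E\big(\Vert V_{i(1)}\Vert^2\Vert V_{i(2)}\Vert^2\big)\leq CNT^2\leq CT\tau^2.
\end{equation*}
The first sum in (\ref{decomp}) thus has second moment at most $CNT\tau^2\leq C\tau^4$. The same argument applies to the second sum.

\emph{Step 3: the mean of $F(X)=\langle S_X,S_X^{\dagger}\rangle$.} The polynomial $F$ is the sum of a constant, a quadratic form, and the quartic form
\begin{equation*}
F_4(X)=\sum_{i\in\cI,j\in\cJ}(X_{i(1)}'X_{j(3)})(X_{i(2)}'X_{j(4)}).
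\end{equation*}
For every matrix $A$ we have $|F_4(A)|\leq\Vert A\Vert_F^4$ and $\Vert\nabla F_4(A)\Vert_F\leq4\Vert A\Vert_F^3$. Write $X=\sum_k\xi_kL_k$, where $\operatorname{vec}L_k$ is column $k$ of $L$. Since $L$ has $(p+1)NT$ rows,
\begin{equation}
\Vert L_k\Vert_F\leq K,\qquad\sum_k\Vert L_k\Vert_F^2\leq CNT,\qquad\sum_{i,j}\Vert\Phi_{ij}^{kl}\Vert_F^2\leq\Vert LL'\Vert_F^2\leq CNT.\label{Lbounds}
\end{equation}
Expanding fourth moments in cumulants yields
\begin{equation*}
\E F=\sum_{i\in\cI,j\in\cJ}\left[\tr\Phi_{ij}^{13}\tr\Phi_{ij}^{24}+\tr(\Phi_{ij}^{14}\Phi_{ij}^{23})\right]+\sum_k(\E\xi_k^4-3)F_4(L_k).
\end{equation*}
By (\ref{Lbounds}), the second and third terms contribute at most $CNT$ in absolute value.

\emph{Step 4: the variance of $F$.} We apply Lemma \ref{l.poly}. Since $\Vert L\Vert\leq K$, the chain rule shows that it is enough to bound the expected derivatives with respect to $X$.
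\begin{itemize}
\item We have $\E\nabla F=\sum_k(\E\xi_k^3)\nabla F_4(L_k)$. By (\ref{Lbounds}) its norm is at most $CNT$.
\item A second derivative with respect to two entries in rows of $\cI$ is a nonrandom linear function of $S_X^{\dagger}$, so it has mean zero. The same holds for two entries in rows of $\cJ$. For $i\in\cI$ and $j\in\cJ$, block $(i,j)$ of $\E\nabla^2F$ is the bilinear form
\begin{equation*}
(u,v)\mapsto u_{(1)}'v_{(3)}\tr\Phi_{ij}^{24}+u_{(2)}'v_{(4)}\tr\Phi_{ij}^{13}+v_{(4)}'\Phi_{ij}^{23}u_{(1)}+v_{(3)}'\Phi_{ij}^{14}u_{(2)}.
\end{equation*}
Because $|\tr\Phi|\leq\sqrt n\Vert\Phi\Vert_F$, its Frobenius norm is at most $n\sum_{k,l}\Vert\Phi_{ij}^{kl}\Vert_F$. Hence $\Vert\E\nabla^2F\Vert_F^2\leq CNT^3$.
\item The third derivatives are linear in $X$, so $\E\nabla^3F=0$.
\item The form $F_4$ has a coefficient array with at most $N^2n^2$ entries equal to one and all others zero. Hence $\Vert\nabla^4F\Vert_F\leq24Nn$.
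\end{itemize}
Therefore $\operatorname{Var}F\leq C(N^2T^2+NT^3)\leq C\tau^4$. Steps 2--4 prove (c).
\end{proof}

\subsection{Proof of Theorem \ref{t.gen}}

In Steps 1 and 2 we condition on the split $(\cI,\cJ)$. Let $A_{\cG}^{ab}$ be the matrix (\ref{M}) computed from $Z$ in place of $W$.

\begin{itemize}
\item Step 1: We bound the mean of $A_{\cG}^{ab}$. Under part (v) of Assumption \ref{a.gen}, each entry of $\E A_{\cG}^{ab}$ is at most $K\sqrt{N/T}$ in absolute value. Without (v), each individual contributes a matrix of spectral norm at most $C$. Thus $\Vert\E A_{\cG}^{ab}\Vert_F\leq\mu$, where
\begin{equation}
\mu=C\sqrt{NT}\quad\text{with (v)},\qquad\mu=CN\sqrt T\quad\text{without (v)}.\label{mu}
\end{equation}

\item Step 2: We show that
\begin{equation}
\Big\Vert\langle\tilde M_{\cI}^{ab},\tilde M_{\cJ}^{kk}\rangle-2n^2\sum_{i\in\cI,j\in\cJ}\omega_{ij}^{ak}\omega_{ij}^{bk}\Big\Vert_{L^2}\leq C(r+1)(\tau^2+\mu^2).\label{key}
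\end{equation}
The matrix (\ref{M}) is a difference of two products of submatrices. For each product we can write $W^{a\prime}W^b-Z^{a\prime}Z^b=\Gamma^{a\prime}W^b+Z^{a\prime}\Gamma^b$. Hence $M_{\cG}^{ab}-A_{\cG}^{ab}$ has rank at most $4r$. By Lemmas \ref{l.trim} and \ref{l.quartic}(b), replacing both matrices $\tilde M$ by $A$ changes the inner product by at most $Cr(\tau+\mu)^2$ in $L^2$.

Next, split each $A$ into its mean and its centered part. The inner product of the two means is at most $\mu^2$. For a nonrandom matrix $H$, the singular value decomposition and Lemma \ref{l.quartic}(a) give
\begin{equation*}
\Vert\langle S,H\rangle\Vert_{L^2}\leq C\sqrt N\Vert H\Vert_{\ast}\leq C\sqrt{Nn}\Vert H\Vert_F.
\end{equation*}
So the two mixed terms are at most $C\tau\mu$ in $L^2$.

The inner product of the centered parts consists of four terms covered by Lemma \ref{l.quartic}(c). In two of them both groups use the same dates, and each is centered at $n^2\sum_{i\in\cI,j\in\cJ}\omega_{ij}^{ak}\omega_{ij}^{bk}$. In the other two the dates differ by $n$. Their centering terms are sums, over $n^2$ pairs $(t,s)$, of
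\begin{equation*}
\sum_{i\in\cI,j\in\cJ}\E(X_{it}^aX_{j,t\pm n}^k)\,\E(X_{is}^bX_{j,s\pm n}^k).
\end{equation*}
By part (iii) and the Cauchy--Schwarz inequality, each centering term is at most $n^2KN/T\leq K\tau^2$ in absolute value. This proves (\ref{key}).

\item Step 3: We show that the split preserves relevance. Let
\begin{equation*}
D=\sum_{i\in\cI,j\in\cJ}\Omega_{ij}\Omega_{ij}',\qquad\bar D=\sum_{i\neq j}\Omega_{ij}\Omega_{ij}',\qquad J_{ij}=\bar D^{-1/2}\Omega_{ij}\Omega_{ij}'\bar D^{-1/2}.
\end{equation*}
Put $\delta_i=1$ for $i\in\cI$ and $\delta_i=-1$ for $i\in\cJ$. Then
\begin{equation*}
4\bar D^{-1/2}D\bar D^{-1/2}-I_p=\sum_{i\neq j}(\delta_i-\delta_j-\delta_i\delta_j)J_{ij}.
\end{equation*}
Let $d_i=\sum_{j\neq i}\tr(J_{ij}+J_{ji})$. We have $\sum_id_i=2p$. We also have $d_i\leq C/(N\varrho)$, because $\Vert LL'\Vert\leq K^2$ implies $\sum_j(\Vert\Omega_{ij}\Vert_F^2+\Vert\Omega_{ji}\Vert_F^2)\leq C$. The variables $\delta_i$ and $\delta_i\delta_j$, $i<j$, are orthonormal, and $\Vert J_{ij}\Vert_F\leq\tr J_{ij}$. The last display therefore has expected squared Frobenius norm at most $2\sum_id_i^2\leq C/(N\varrho)$. By Chebyshev's inequality,
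\begin{equation}
P\big(\lambda_{\min}(D)<N\varrho/8\big)\leq C/(N\varrho).\label{split}
\end{equation}

\item Step 4: Let $q$ be the vector with entries $Q^{0b}$, and let $Q$ be the matrix with $(b,a)$ entry $Q^{ab}$, for $a,b\geq1$. By (\ref{key}) and part (iv),
\begin{equation*}
q=2n^2D\beta+e_0,\qquad Q=2n^2D+e_1,
\end{equation*}
where $e=\Vert e_0\Vert+K\Vert e_1\Vert$ has mean at most $C(r+1)(\tau^2+\mu^2)$ given the split. By the definition of $\hat\beta$, $\Vert q-Q\hat\beta\Vert\leq\Vert q-Q\beta\Vert\leq e$. It follows that $2n^2\Vert D(\hat\beta-\beta)\Vert\leq2e$. On the event in (\ref{split}) we use $\Vert\hat\beta-\beta\Vert\leq2K$ instead. Since $n\geq T/8$,
\begin{equation*}
\E\Vert\hat\beta-\beta\Vert\leq\frac{C(r+1)(\tau^2+\mu^2)}{\varrho NT^2}+\frac C{N\varrho}.
\end{equation*}
Inserting (\ref{mu}) gives both claims.\hfill$\square$
\end{itemize}

\subsection{Proof of the Upper Bounds in Theorems \ref{t.upper}--\ref{t.free}}\label{s.dyn}

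The estimator $\hat\alpha$ is $\hat\beta$ with $p=1$, $r=R+1$ and $\mathcal{B}=[-1,1]$. We verify Assumption \ref{a.gen}, with $K$ replaced by a constant that depends only on $K$. We write $\alpha$ for $\alpha_0$, and omit the index $i$ to denote $N$-vectors.

Let $\epsilon_{-1}=B\xi_{-1}$, where $\xi_{-1}$ is an auxiliary standard normal vector independent of everything else. For $t=0,\dots,T$ define
\begin{equation}
x_t=\epsilon_t-(1-\alpha)\sum_{k=1}^t\alpha^{k-1}\epsilon_{t-k}-\alpha^t\sqrt{\frac{1-\alpha}{1+\alpha}}\,\epsilon_{-1}.\label{x}
\end{equation}
For $\alpha=1$ this is $\epsilon_t$. For $\alpha<1$ it is $\Delta y_t$, where $y_{-1}=\epsilon_{-1}/\sqrt{1-\alpha^2}$ and $y_t=\alpha y_{t-1}+\epsilon_t$ is covariance stationary. In both cases $\E x_tx_{t-k}'=g_k\Sigma$, with
\begin{equation*}
g_0=\frac2{1+\alpha},\qquad g_k=-\frac{(1-\alpha)\alpha^{k-1}}{1+\alpha}\quad(k\geq1).
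\end{equation*}
Put
\begin{equation*}
X_t^0=2x_t+x_{t-1},\quad X_t^1=x_{t-1},\quad V_t^0=2\Delta\eta_t+\Delta\eta_{t-1},\quad V_t^1=\Delta\eta_{t-1},
\end{equation*}
and $\Gamma^a=W^a-X^a-V^a$.

\begin{itemize}
\item Part (i): Let $\Lambda$ be the matrix of loadings. For $\alpha<1$,
\begin{equation*}
Y_t^{\ast}-y_t=\alpha^{t+1}(Y_{-1}^{\ast}-y_{-1})+\Lambda\sum_{k=0}^t\alpha^kf_{t-k}.
\end{equation*}
For $\alpha=1$, $\Delta Y_t^{\ast}-x_t=\Lambda f_t$. In both cases the columns of $\Gamma^a$ lie in a space of dimension at most $R+1$.

\item Part (ii): The coefficients of the first two terms of (\ref{x}) form a Toeplitz matrix with absolute row and column sums at most $1+2K$. The coefficients of $\epsilon_{-1}$ have Euclidean norm at most $1/(1+\alpha)\leq K$. Hence $\Vert L\Vert\leq4K(1+3K)$. The rows of $(V^0,V^1)$ are $4K$-sub-Gaussian and have the required independence.

\item Part (iii): We have $|g_k|\leq C/(k+1)$. For $\alpha\geq0$ this follows from $(1-\alpha)\alpha^{k-1}\leq1/k$, and for $\alpha<0$ from $|\alpha|\leq1-1/K$. Since $\Vert\Sigma\Vert_F^2\leq K^4N$, the sum in (iii) is at most $CN/n^2\leq CN/T$.

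\item Part (iv): We have $\omega_{ij}^{11}=g_0\sigma_{ij}$ and $\omega_{ij}^{01}=(2g_1+g_0)\sigma_{ij}=\alpha g_0\sigma_{ij}$, as stated in (\ref{moment}). Moreover, $\varrho=g_0^2\rho\geq\rho$.

\item Part (v): The contribution of $X$ is zero by stationarity. Under Assumption \ref{a.shift}, the contribution of $V$ is at most $9K/\sqrt{NT}$.
\end{itemize}

The first bound of Theorem \ref{t.gen} gives Theorem \ref{t.upper}. Together with $|\hat\alpha-\alpha_0|\leq2$, it also gives the upper bound in Theorem \ref{t.lower}. The second bound gives the upper bound in Theorem \ref{t.free}, because $1/N\leq N/T$ when $T\leq N^2$.\hfill$\square$

\subsection{Proof of the Lower Bounds in Theorems \ref{t.lower} and \ref{t.free}}\label{s.lower}

We draw $\Sigma$ at random and compare the resulting mixtures at two values of $\alpha_0$. When $\rho_{\ast}T$ is large, the cross-sectional correlation is detectable under both mixtures, so we cannot compare them through a model with independent individuals. We instead differentiate the mixture density in $\alpha$ and integrate by parts in the prior. Below, a dot denotes $\partial/\partial\alpha$, and $\mathrm{TV}$ is the total variation distance.

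\begin{lemma}\label{l.mix}
Let $g$ be a standard normal vector. Let $\chi$ be a compactly supported Lipschitz function with values in $[0,1]$ and $\E\chi(g)\geq1/2$. Let $H_\alpha(g)=\sum_kg_kH_{\alpha,k}$, where the matrices $H_{\alpha,k}$ are symmetric and continuously differentiable in $\alpha\in[0,h]$, and suppose that $6I+H_\alpha(g)\succeq I$ on the support of $\chi$. Let $P_\alpha$ be the mixture of the laws $\mathcal{N}(0,6I+H_\alpha(g))$ when the law of $g$ is reweighted by $\chi/\E\chi$. Suppose that for all $\alpha\in[0,h]$:
\begin{enumerate}
\item[(a)] the quartic form $\dot\pi_\alpha$, where $\pi_\alpha(u)=\sum_k(u'H_{\alpha,k}u)^2$, has a coefficient array of Frobenius norm at most $b_1$;
\item[(b)] $\Vert\dot H_\alpha(\nabla\chi(g))\Vert_F\leq b_2$ for almost all $g$.
\end{enumerate}
Then $\mathrm{TV}(P_0,P_h)\leq Ch(b_1+b_2)$.
\end{lemma}

\begin{proof}
Let $\phi_\Theta(y)$ be the $\mathcal{N}(0,\Theta)$ density. For symmetric $H$ let $\mathcal{D}_H=\frac12\sum_{a,b}H_{ab}\partial_{y_a}\partial_{y_b}$. By the heat equation, the derivative of $\phi_\Theta$ with respect to $\Theta$ in direction $H$ is $\mathcal{D}_H\phi_\Theta$. Let $p_\alpha$ be the density of $P_\alpha$, and put $\Theta=6I+H_\alpha(g)$. Gaussian integration by parts in each $g_k$ gives
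\begin{eqnarray*}
(\E\chi)\,\dot p_\alpha&=&\sum_k\E\big[g_k\,\chi\,\mathcal{D}_{\dot H_{\alpha,k}}\phi_\Theta\big]\\
&=&\E\Big[\chi\sum_k\mathcal{D}_{H_{\alpha,k}}\mathcal{D}_{\dot H_{\alpha,k}}\phi_\Theta\Big]+\E\big[\mathcal{D}_{\dot H_\alpha(\nabla\chi)}\phi_\Theta\big].
\end{eqnarray*}
All integrands vanish outside the compact support of $\chi$, and $\phi_\Theta$ is smooth in a neighborhood of that support, so these operations are justified. The differential operator in the first term equals $\frac18\dot\pi_\alpha(\partial_y)$.

Now let $\Psi(\partial_y)$ be a homogeneous differential operator of order $d$ with coefficient array $\Psi$. The ratio $\Psi(\partial_y)\phi_\Theta/\phi_\Theta$ is, up to sign, the inner product of $(\Theta^{-1/2})^{\otimes d}\Psi$ with the array of Hermite polynomials of order $d$ in $\Theta^{-1/2}y$. If $\Theta\succeq I$, its second moment under $\phi_\Theta$ is therefore at most $d!\Vert\Psi\Vert_F^2$. Hence
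\begin{equation*}
\int|\Psi(\partial_y)\phi_\Theta|\,dy\leq\sqrt{d!}\,\Vert\Psi\Vert_F.
\end{equation*}
Using this with $d=4$ and $d=2$ gives $\int|\dot p_\alpha|\,dy\leq C(b_1+b_2)$. Integrating over $\alpha$ completes the proof.
\end{proof}

\begin{itemize}
\item Step 1 (a Gaussian submodel): Let $m=T+2$. For $\alpha\in[0,1/2]$ let $A_\alpha$ be the $m\times m$ matrix with entries $\alpha^{|t-s|}/(1-\alpha^2)$. It is positive definite with $A_0=I$, and bounding row sums gives $\Vert A_\alpha\Vert\leq4$ and $\Vert\dot A_\alpha\Vert\leq C$.

Let $\Pi$ and $\Xi$ be symmetric matrices of sizes $N$ and $m$, with norms at most one. Consider model (\ref{model})--(\ref{me}) with $\alpha_0=\alpha$ and no factors. Let $Y^{\ast}$ be stationary and Gaussian with $\Sigma=I_N+\Pi$. Let the rows of $\eta$ be iid $\mathcal{N}(0,6I_m-A_\alpha+\Xi)$ and independent of $Y^{\ast}$. This error covariance has eigenvalues in $[1,7]$, so the increments are $\sqrt{28}$-sub-Gaussian and Assumption \ref{a.main} holds. If $\Xi=0$, the errors are stationary and Assumption \ref{a.shift} holds as well.

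The data, stacked by individual, are normal with mean zero and covariance
\begin{equation}
6I+\Pi\otimes A_\alpha+I_N\otimes\Xi\ \succeq\ I.\label{cov}
\end{equation}
For $\Pi=0$ and $\Xi=0$ this does not depend on $\alpha$, which is the identification failure mentioned in Section \ref{s.disc}.

\item Step 2 (the prior): Let $G_1$ and $G_2$ be independent square matrices of sizes $N$ and $m$ with iid standard normal entries. Put
\begin{equation*}
\theta^2=\frac{2\rho_{\ast}}{N-1},\qquad\Pi=\theta\,\frac{G_1+G_1'}{\sqrt2},\qquad\chi_1=\psi\Big(\frac{\Vert G_1\Vert}{\sqrt N}\Big),\qquad\chi_2=\psi\Big(\frac{\Vert G_2\Vert}{\sqrt m}\Big),
\end{equation*}
where $\psi(x)=\min\{1,\max(4-x,0)\}$. The functions $\chi_1$ and $\chi_2$ have Lipschitz constants $N^{-1/2}$ and $m^{-1/2}$ in the Frobenius norm. A $d\times d$ standard normal matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\E\chi_1\geq\E\chi_1\chi_2\geq1/2$. On the support of $\chi_1$ we have $\Vert\Pi\Vert\leq4\theta\sqrt{2N}\leq1$, because $\rho_{\ast}\leq1/100$ and $N\geq20$.

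\item Step 3 (reduction to total variation): Before reweighting, $\rho=\frac2N\sum_{i<j}\Pi_{ij}^2$ has mean $2\rho_{\ast}$ and variance $16\rho_{\ast}^2/(N(N-1))$. After reweighting by $\chi_1$ or by $\chi_1\chi_2$, the event $\rho<\rho_{\ast}$ therefore has probability at most $32/380<0.1$.

Suppose that the mixtures at $\alpha=0$ and $\alpha=h$ satisfy $\mathrm{TV}(P_0,P_h)\leq1/2$. Conditioning the prior on $\rho\geq\rho_{\ast}$ gives two mixtures of admissible models at distance at most $0.7$. Since $|\tilde\alpha|+|\tilde\alpha-h|\geq h$, the risks of any estimator $\tilde\alpha$ under these two mixtures add up to at least $0.3h$. The minimax risk is then at least $0.15h$.

\item Step 4 (Theorem \ref{t.lower}): Take $\Xi=0$, and apply Lemma \ref{l.mix} with $g=G_1$, $\chi=\chi_1$ and $H_\alpha=\Pi\otimes A_\alpha$. Write $u$ as an $N\times m$ matrix with rows $u_i'$. The quadratic form of $H_\alpha$ at $u$ is $\sqrt2\theta\langle G_1,uA_\alpha u'\rangle$. Hence
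\begin{equation}
\pi_\alpha(u)=2\theta^2\Vert uA_\alpha u'\Vert_F^2,\qquad\dot\pi_\alpha(u)=4\theta^2\sum_{i,j}(u_i'A_\alpha u_j)(u_i'\dot A_\alpha u_j).\label{pi}
\end{equation}
The coefficient array of $\dot\pi_\alpha$ has norm $4\theta^2N\Vert A_\alpha\Vert_F\Vert\dot A_\alpha\Vert_F\leq C\rho_{\ast}T$. Also,
\begin{equation*}
\Vert\dot H_\alpha(\nabla\chi)\Vert_F\leq\sqrt2\,\theta N^{-1/2}\Vert\dot A_\alpha\Vert_F\leq C\sqrt{\rho_{\ast}T}/N.
\end{equation*}
Thus $\mathrm{TV}(P_0,P_h)\leq Ch(1+\rho_{\ast}T)$. This is at most $1/2$ for $h=c\min\{1,1/(\rho_{\ast}T)\}$ with a small absolute constant $c\leq1/2$. Step 3 gives the lower bound in Theorem \ref{t.lower}.

\item Step 5 (Theorem \ref{t.free}): We now choose a random $\Xi$ that cancels the dependence of (\ref{pi}) on $\alpha$. Let $h=c\min\{1,N/(\rho_{\ast}T)\}$ with $c\leq1/2$.

On symmetric $m\times m$ matrices define $\mathcal{T}_\alpha(U)=A_\alpha UA_\alpha-U$. This map is self-adjoint for $\langle\cdot,\cdot\rangle$, and $\mathcal{T}_0=0$. There is an absolute constant $c_1$ such that $\dot{\mathcal{T}}_\alpha$ has operator norm at most $c_1$, and hence $\mathcal{T}_\alpha$ has operator norm at most $c_1\alpha$. This is true whether matrices are given the spectral or the Frobenius norm. For $\alpha\in[0,h]$ define
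\begin{equation*}
\mathcal{S}_\alpha=(2c_1h\,\mathrm{Id}-\mathcal{T}_\alpha)^{1/2}=\sqrt{2c_1h}\sum_{k\geq0}\binom{1/2}{k}\Big(-\frac{\mathcal{T}_\alpha}{2c_1h}\Big)^k.
\end{equation*}
The map in parentheses has norm at most $1/2$. In both norms, $\mathcal{S}_\alpha$ is therefore bounded by $C\sqrt h$ and $\dot{\mathcal{S}}_\alpha$ by $C/\sqrt h$. Put
\begin{equation*}
\Xi=\theta\,\mathcal{S}_\alpha\Big(\frac{G_2+G_2'}{\sqrt2}\Big).
\end{equation*}
On the support of $\chi_2$ we have $\Vert\Xi\Vert\leq C\theta\sqrt{hm}\leq C\sqrt c$, which is at most one for small $c$.

Apply Lemma \ref{l.mix} to (\ref{cov}) with $g=(G_1,G_2)$ and $\chi=\chi_1\chi_2$. With $U=u'u$ we have $\Vert uA_\alpha u'\Vert_F^2=\langle U,U+\mathcal{T}_\alpha U\rangle$. Hence
\begin{equation*}
\pi_\alpha(u)=2\theta^2\langle U,U+\mathcal{T}_\alpha U\rangle+2\theta^2\Vert\mathcal{S}_\alpha U\Vert_F^2=2\theta^2(1+2c_1h)\Vert U\Vert_F^2.
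\end{equation*}
This is free of $\alpha$, so $b_1=0$. We can take
\begin{equation*}
b_2=C\frac{\sqrt{\rho_{\ast}T}}N+C\theta\sqrt{\frac N{hm}}.
\end{equation*}
Since $h\rho_{\ast}T\leq N$ and $\theta^2N\leq1$, we obtain $\mathrm{TV}(P_0,P_h)\leq C\sqrt h\leq C\sqrt c$. This is at most $1/2$ for small $c$. Step 3 gives the lower bound in Theorem \ref{t.free}.\hfill$\square$
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects (2026). arXiv:2612.21272.
\item Adamczak, R. and P. Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \textit{Probability Theory and Related Fields} 162.
\item Angrist, J. and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \textit{Journal of Business and Economic Statistics} 13.
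\item Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \textit{Econometrica} 77.
\item Bai, J. and S. Ng (2010). Instrumental variable estimation in a data rich environment. \textit{Econometric Theory} 26.
\item Bi{\o}rn, E. (2009). Measurement errors in dynamic panel data analysis: a synthesis on modeling and GMM estimation. Working paper, University of Oslo.
\item Bound, J. and A. Krueger (1991). The extent of measurement error in longitudinal earnings data: do two wrongs make a right? \textit{Journal of Labor Economics} 9.
\item Breusch, T. and A. Pagan (1980). The Lagrange multiplier test and its applications to model specification in econometrics. \textit{Review of Economic Studies} 47.
\item Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
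\item Efron, B. (2009). Are a set of microarrays independent of each other? \textit{Annals of Applied Statistics} 3.
\item Griliches, Z. and J. Hausman (1986). Errors in variables in panel data. \textit{Journal of Econometrics} 31.
\item Han, C. and P. C. B. Phillips (2010). GMM estimation for dynamic panels with fixed effects and strong instruments at unity. \textit{Econometric Theory} 26.
\item Kelejian, H. and I. Prucha (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \textit{Journal of Real Estate Finance and Economics} 17.
\item Komunjer, I. and S. Ng (2014). Measurement errors in dynamic models. \textit{Econometric Theory} 30.
\item Lee, N., H. R. Moon and M. Weidner (2012). Analysis of interactive fixed effects dynamic linear panel regression with measurement error. \textit{Economics Letters} 117, 239--242.
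\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electronic Communications in Probability} 18.
\item Sarafidis, V. (2009). GMM estimation of short dynamic panel data models with error cross-sectional dependence. MPRA Paper 36154.
\item Schennach, S. and V. Starck (2025). Using spatial modeling to address covariate measurement error. arXiv:2511.03306.
\item Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}
}

\end{document}
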